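# Derivation of error bounds for constrained, time-varying Gaussian state-space (MARSS) models with missing values and no stability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report derives an estimator for multivariate autoregressive state-space (MARSS) models with Gaussian errors and linear constraints $\mathrm{vec}(M_t)=f_t+D_t\theta$. Time variation, missing values, singular variances, explosive dynamics and an unknown initial state are allowed. For every correctly specified model with $d$ parameters and $n$ series of length $T$, the error is at most $C(d\log(2nT)+s)$ with probability at least $1-e^{-s}$, where $C$ is an absolute constant. The loss agrees to second order with the Kullback–Leibler divergence of the whole series, but it caps the contribution of each variance ratio. In general neither the cap nor the logarithm can be removed.

When the covariates and the pattern of missing values are stationary, ergodic and independent of the errors and initial state, the parameters in $B,Q,Z,R$ are estimated consistently, provided they lie in a compact set and are identified by contrasts free of the initial state.

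For time-constant models with entries missing independently, I also show that ordinary maximum likelihood recovers the spectral density under any positive-definite prior on the initial state. This requires a compact parameter set, $ZQZ^\top+R\succ0$, and a trajectory that excites all explosive modes. Estimating the initial state instead can make maximum likelihood inconsistent. The results are statistical, and no fast algorithm is given.

## 1 Overview

MARSS models are fitted in much greater generality than their theory covers. Holmes (2013) derived an EM algorithm for models with linear constraints, time-varying parameters, missing values and partly deterministic equations. That report raises two statistical concerns. The model must be identifiable, and a misspecified prior on the initial state may ruin the estimates. To avoid the second problem, it proposes estimating the initial state as a parameter. Here I ask what can be guaranteed over this whole class of models.

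I first construct an estimator whose error bound depends only on the number of parameters and the amount of data (Theorem 1). The bound involves no spectral radius, condition number or noise floor, and the parameters may be unbounded. I then show that, for a stationary ergodic design, identifiability by contrasts and compactness suffice for consistent estimation of $B,Q,Z,R$ (Theorem 2). No moments of the covariates and no stability of the model or its Kalman filter are needed. Finally I return to maximum likelihood for time-constant models. Under the conditions of Theorem 3, a wrong positive-definite prior does not destroy consistency, even with unit and explosive roots. An estimated initial state can (Section 6.3).

The classical consistency theory concerns stationary series. See Hannan and Deistler (1988), Dunsmuir and Robinson (1981) for missing values, and Douc et al. (2011) and Douc and Moulines (2012) for general initial distributions. Yap and Reinsel (1995) treat unit roots. Explosive roots have mainly been studied for directly observed autoregressions (Lai and Wei, 1983; Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019). There, least squares can fail when an explosive eigenvalue has two independent eigenvectors (Nielsen, 2008; Phillips and Magdalinos, 2013). Ziemann (2024) avoids stability for finite classes of autoregressions. For hidden states, Bakshi et al. (2023) give a polynomial-time method for time-constant, non-explosive, well-conditioned systems with known random inputs. I know of no earlier bound that covers the general time-varying class.

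Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006). Minimizing the worst value of a bounded substitute for the log-likelihood ratio is the idea of $\rho$-estimation, developed for independent observations by Baraud et al. (2017). The new ingredient here is a substitute that works for one dependent Gaussian vector, with a complexity unaffected by the size of the variances.

### 1.1 The MARSS model

The model is
$$
\begin{aligned}
x_t&=B_tx_{t-1}+u_t+w_t, & w_t&\sim \mathrm{MVN}(0,Q_t),\\
y_t&=Z_tx_t+a_t+v_t, & v_t&\sim \mathrm{MVN}(0,R_t),\\
x_0&\sim \mathrm{MVN}(\xi,\Lambda),
\end{aligned}\tag{1}
$$
for $t=1,\dots,T$. The state $x_t$ is $m\times1$ and $y_t$ is $n\times1$. The initial state and all errors are independent.

The vec of each of the eight parameter matrices has the form $f_t+D_t\theta$, with $f_t$ and $D_t$ known. The vector $\theta$ lies in a Borel set $\Theta\subset\mathbb R^d$, $d\ge1$, on which $Q_t$, $R_t$ and $\Lambda$ are positive semidefinite. Known multipliers on the errors can be absorbed into $f_t$ and $D_t$.

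Only some entries of $y_t$ are observed. I call this set of entries, together with the $f_t$ and $D_t$, the *design* at time $t$. It is nonrandom until Section 4. Stacking the $N\le nT$ observed values gives
$$y\sim\mathrm{MVN}(\mu_\theta,\Sigma_\theta).$$
Iterating (1) shows that the entries of $\mu_\theta$ and $\Sigma_\theta$ are polynomials in $\theta$ of degree at most $2T+3$.

No prior is needed in Theorems 1 and 2. One can set $\Lambda=0$ and let $\xi$ consist of $m$ unrestricted coordinates of $\theta$. Conditioning on $x_0$ then covers every initial state that is independent of the errors.

### 1.2 The loss function

For two values $\theta,\theta'$, with moments $(\mu,\Sigma)$ and $(\mu',\Sigma')$, write
$$\delta=\mu'-\mu,\qquad \Delta=\Sigma'-\Sigma,\qquad S=\Sigma+\Sigma'.$$
Let $S^+$ be the pseudoinverse and $S^{+/2}$ its square root. The loss is
$$\mathcal L(\theta,\theta')=\delta^\top S^+\delta+\rho(\Sigma,\Sigma'),\qquad \rho(\Sigma,\Sigma')=\mathrm{tr}(S^+\Delta S^+\Delta),\tag{2}$$
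with $\mathcal L=\infty$ if $\delta$ is outside the range of $S$.

Since $-S\preceq\Delta\preceq S$, the matrix $V=S^{+/2}\Delta S^{+/2}$ has eigenvalues $\nu_i\in[-1,1]$, and $\rho=\sum\nu_i^2$. If $\Sigma$ is invertible and the variance ratios $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then $\nu_i=(\lambda_i-1)/(\lambda_i+1)$.

For nearby models, the leading term of $\mathcal L$ is $\frac12\delta^\top\Sigma^{-1}\delta+\frac14\mathrm{tr}[(\Sigma^{-1}\Delta)^2]$. This is also the leading term of the Kullback–Leibler divergence. Note that $\mathcal L$ refers to the whole series and is not divided by $T$.

## 2 The midpoint estimator

Join two models by the path $\mathrm{MVN}(\mu+c\delta,\Sigma+c\Delta)$, $0\le c\le1$. When the densities exist, the log-likelihood ratio is the integral of the score along this path. The score can be enormous near the ends, so I use only its value at $c=1/2$:
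$$U(\theta,\theta')=2\delta^\top S^+\tilde y+2\tilde y^\top S^+\Delta S^+\tilde y-\mathrm{tr}(S^+\Delta),\qquad \tilde y=y-\tfrac12(\mu+\mu').\tag{3}$$
Equation (3) defines $U$ in the singular case too, and $U(\theta',\theta)=-U(\theta,\theta')$.

Let $\Theta(y)$ be the set of $\theta\in\Theta$ for which $y-\mu_\theta$ lies in the range of $\Sigma_\theta$. Put
$$J(\theta)=\sup_{\theta'\in\Theta(y)}U(\theta,\theta').$$
A *midpoint estimate* is any $\hat\theta\in\Theta(y)$ with $J(\hat\theta)\le\inf_{\Theta(y)}J+1$.

**Theorem 1.** *Let $\mu_\theta\in\mathbb R^N$ and $\Sigma_\theta\succeq0$, for $\theta\in\Theta\subset\mathbb R^d$, have entries that are polynomials of degree at most $r$, where $r\ge1$. Let $y\sim\mathrm{MVN}(\mu_{\theta_0},\Sigma_{\theta_0})$ with $\theta_0\in\Theta$. For each $s>0$, with probability at least $1-e^{-s}$, every midpoint estimate satisfies*
$$\mathcal L(\hat\theta,\theta_0)\le C\,(d\log(2Nr)+s).$$
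*In particular, for every MARSS model (1) and every design, with the same probability,*
$$\mathcal L(\hat\theta,\theta_0)\le C_0\,(d\log(2nT)+s).\tag{4}$$
*The constants $C$ and $C_0$ are absolute.*

## 3 Derivation of the error bound

### 3.1 Results needed for the derivation

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

For a standard normal vector $z$, a symmetric matrix $A$ and $\kappa>0$,
$$\Pr\{z^\top Az-\mathrm{tr}A>2\|A\|_F\sqrt\kappa+2\|A\|\kappa\}\le e^{-\kappa}.\tag{5}$$
This is the Chernoff bound obtained from $\log \mathrm E\,e^{c(z^\top Az-\mathrm{tr}A)}\le c^2\|A\|_F^2/(1-2c\|A\|)$; see Boucheron et al. (2013, Example 2.12).

I also use Warren's theorem (Warren, 1968), in the form given by Goldberg and Jerrum (1995). A list of $h\ge k$ polynomials of degree at most $E\ge1$ in $k$ real variables takes at most $(8eEh/k)^k$ sign vectors in $\{-,0,+\}^h$. Hence for every $h\ge1$ the number is at most $(8eEh)^k$.

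**Lemma 1.** *Let $p_1,\dots,p_K,q$ be polynomials of degree at most $E$ in $k$ variables. Let $\mathcal A\subset[-M,M]^K$, $M\ge1$, lie in the closure of the image of $(p_1/q,\dots,p_K/q)$. For $0<\varepsilon\le1$, the set $\mathcal A$ contains an $\varepsilon$-net, in the maximum norm, of at most $(64eEKM/\varepsilon)^k$ points.*

*Proof.* Consider $q$ and the polynomials $p_i-j\varepsilon q$, for integers $|j|\le(M+1)/\varepsilon+1$. There are at most $8KM/\varepsilon$ of them. Image points in $[-M-1,M+1]^K$ that come from the same sign vector lie in one closed cube of side $\varepsilon$. The union of these finitely many cubes is closed, so it contains $\mathcal A$. Choose one point of $\mathcal A$ from each cube that meets it. ∎

The lemma needs a bound on the values of the map, but none on its arguments or derivatives. This is why exponential growth in (1) will not matter.

### 3.2 Proof of Theorem 1

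Write $y=\mu_0+\Sigma_0^{1/2}z$ with $z$ standard normal, where the subscript $0$ refers to $\theta_0$. Form $\delta,\Delta,S,V,\rho$ for the pair $(\theta_0,\theta)$, and put
$$g=S^{+/2}\delta,\qquad G=S^{+/2}\Sigma_0^{1/2}.$$
Since $\Sigma_0\preceq S$, we have $\|G\|\le1$.

Substitute $\tilde y=\Sigma_0^{1/2}z-\delta/2$ into (3) and use $S-\Delta=2\Sigma_0$. This gives
$$U(\theta_0,\theta)=-\rho-|g|^2+\tfrac12g^\top Vg+b^\top z+(z^\top Az-\mathrm{tr}A),\tag{6}$$
where
$$A=2\Sigma_0^{1/2}S^+\Delta S^+\Sigma_0^{1/2}=2G^\top VG,\qquad b=4\Sigma_0^{1/2}S^+\Sigma_0S^+\delta=4G^\top GG^\top g.$$
The term $-\rho$ arises because $\mathrm{tr}A=\mathrm{tr}(S^+\Delta)-\rho$. For every $\theta$,
$$\|A\|\le2,\qquad\|A\|_F\le2\sqrt\rho,\qquad|b|\le4|g|.$$

Now replace $S^+$ by $(S+\eta I)^{-1}$ in $A$ and $b$. The results are rational in $(\theta,\eta)$, with common denominator $\det(S+\eta I)^2$ and degrees at most $2Nr$. They converge to $A$ and $b$ as $\eta\downarrow0$, because the ranges of $\Sigma_0$ and $\Delta$ lie in that of $S$. Multiplying $b$ by one more free variable produces the unit vectors $b/|b|$, for $b\ne0$.

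Lemma 1 with $\varepsilon=N^{-2}$ therefore gives a net for the matrices $A$ and a net for these unit vectors. Each has at most $\mathcal N$ points, where $\mathcal N\ge1$ and $\log\mathcal N\le Cd\log(2Nr)$.

Put $\kappa=s+\log(3\mathcal N)$, so $\kappa>1$. With probability at least $1-e^{-s}$, all of the following hold:

- $|z|^2\le2N+3\kappa$;
- the event in (5) fails for every matrix in the first net;
- $c^\top z\le\sqrt{2\kappa}$ for every vector $c$ in the second net.

Each $A$ is within $1/N$ of a net point in Frobenius norm, and their traces differ by at most $1/N$. Each $b/|b|$ is within $N^{-3/2}$ of a net point. So, simultaneously for all $\theta$,
$$z^\top Az-\mathrm{tr}A\le2(2\sqrt\rho+1)\sqrt\kappa+4\kappa+\frac{|z|^2+1}{N}\le4\sqrt{\rho\kappa}+12\kappa,$$
$$b^\top z\le|b|\,(\sqrt{2\kappa}+N^{-3/2}|z|)\le16|g|\sqrt\kappa.$$
Insert these into (6), and use $4\sqrt{\rho\kappa}\le\rho/2+8\kappa$ and $16|g|\sqrt\kappa\le|g|^2/4+256\kappa$. The result is
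$$U(\theta_0,\theta)\le-\tfrac14(\rho+|g|^2)+276\kappa.\tag{7}$$

We have $\theta_0\in\Theta(y)$, and (7) gives $J(\theta_0)\le276\kappa$. If $\theta\in\Theta(y)$, then $\delta=(y-\mu_0)-(y-\mu_\theta)$ lies in the range of $S$, so $\rho+|g|^2=\mathcal L(\theta,\theta_0)$. By antisymmetry,
$$\tfrac14\mathcal L(\hat\theta,\theta_0)-276\kappa\le U(\hat\theta,\theta_0)\le J(\hat\theta)\le276\kappa+1.$$
This proves the first bound. Equation (4) follows from $N\le nT$ and $r=2T+3$. ∎

## 4 Consistency with random covariates and missing values

In this section the design is a stationary random sequence, independent of the errors and the initial state. Theorem 1 applies conditionally on the design. Let $\psi$ denote the coordinates of $\theta$ that enter $B_t,Q_t,Z_t,R_t$.

### 4.1 Contrasts and identifiability

Let $y_I$ be the values observed during a time interval $I$. Given the state $x$ just before $I$, the vector $y_I$ has mean $X_I(\psi)x$ plus a constant, and covariance $\Gamma_I(\psi)$. The matrix $X_I$ has $m$ columns.

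A *contrast* for the pair $\psi,\psi'$ is a vector $c$ with
$$c^\top X_I(\psi)=c^\top X_I(\psi')=0.$$
As in restricted maximum likelihood (Patterson and Thompson, 1971), it removes an unwanted term. Under either model, $c^\top y_I$ is a constant plus a linear function of the errors during $I$.

I call $\psi$ and $\psi'$ *distinguishable* if, with positive probability over the design, some contrast on some interval has different variances under the two. Define
$$\rho_I=\rho(\Gamma_I(\psi),\Gamma_I(\psi')),\qquad \bar\rho(\psi,\psi')=\lim_{L\to\infty}\frac{\mathrm E\rho_{[1,L]}}{L}.$$
Thus $\bar\rho$ is the covariance loss per time step. Section 4.2 shows that the limit exists and is positive exactly for distinguishable pairs.

**Theorem 2.** *Let $\hat\psi_T$ be the $\psi$ part of a midpoint estimate in a correctly specified model (1).*

*(a) Suppose the design is ergodic and $\psi$ ranges over a compact set. Almost surely, no limit point of $\hat\psi_T$ is distinguishable from $\psi_0$. In particular, if every $\psi\ne\psi_0$ is distinguishable from $\psi_0$, then $\hat\psi_T\to\psi_0$ almost surely.*

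*(b) Suppose the design is i.i.d. over time. Compactness is not needed. With probability at least $1-2e^{-s}$,*
$$\bar\rho(\hat\psi_T,\psi_0)\le C\,\frac{(m+n)(d\log(2nT)+s)}{T},$$
*where $C$ is an absolute constant.*

### 4.2 Splitting the loss over time intervals

**Lemma 2.** *The function $\rho$ is unchanged by a common change of basis, additive over direct sums, lower semicontinuous, and at most the dimension. Restricting both quadratic forms to a subspace of codimension $k$ lowers $\rho$ by an amount between $0$ and $2k$. The same holds for Hermitian forms.*

*Proof.* Let $n_+$ count positive eigenvalues. Then $n_+(\pm\Delta-cS)$ is the number of $i$ with $\pm\nu_i>c$. Therefore
$$\rho=\int_0^12c\,[\,n_+(\Delta-cS)+n_+(-\Delta-cS)\,]\,dc.$$
The index $n_+$ is invariant under congruence, additive and lower semicontinuous. Restriction to codimension $k$ lowers it by between $0$ and $k$. Integrate these facts, using Fatou's lemma for semicontinuity. The bound by the dimension follows from $|\nu_i|\le1$. ∎

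Let $\rho_I^\circ$ be $\rho_I$ computed after restriction to the contrasts. These have codimension at most $2m$, so $\rho_I-4m\le\rho^\circ_I\le\rho_I$.

Contrasts on disjoint intervals are independent under both models. On the direct sum of their spaces, both covariance forms are therefore block diagonal. For disjoint $I_1,\dots,I_k\subset[1,T]$, Lemma 2 gives
$$\rho(\Sigma_\theta,\Sigma_{\theta'})\ge\sum_j\rho^\circ_{I_j}\ge\sum_j(\rho_{I_j}-4m),\tag{8}$$
whatever $\xi$ and $\Lambda$ are. If the intervals partition $I$, the direct sum has codimension at most $2mk$. In that case
$$\sum_j\rho^\circ_{I_j}\le\rho_I\le\sum_j\rho^\circ_{I_j}+4mk.\tag{9}$$

By (9), the sequence $\mathrm E\rho_{[1,L]}+8m$ is subadditive, so $\bar\rho$ exists. Applying (9) to many intervals of length $L$ gives
$$\mathrm E\rho^\circ_{[1,L]}\le L\bar\rho\le\mathrm E\rho^\circ_{[1,L]}+4m.$$
Thus $\bar\rho>0$ exactly when $\mathrm E\rho^\circ_{[1,L]}>0$ for some $L$, which is distinguishability.

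### 4.3 Proof of Theorem 2

**Lemma 3.** *(a) Under the assumptions of Theorem 2(a), the following holds almost surely. For every sequence $\theta_T$ with $\rho(\Sigma_{\theta_T},\Sigma_{\theta_0})=o(T)$, each limit point $\psi_*$ of $\psi_T$ has $\bar\rho(\psi_*,\psi_0)=0$.*

*(b) Suppose the design is i.i.d. and $k\ge C_1(d\log(2nT)+s)$ is an integer, where $C_1$ is a suitable absolute constant. With probability at least $1-e^{-s}$, every $\theta$ with $\rho(\Sigma_\theta,\Sigma_{\theta_0})<k/4$ has $\bar\rho(\psi,\psi_0)\le36(m+n)k/T$.*

*Proof of (a).* Suppose $\bar\rho(\psi_1,\psi_0)>0$. Choose $L$ with $\mathrm E\rho_{[1,L]}(\psi_1,\psi_0)\ge4m+2$. By lower semicontinuity and monotone convergence, $\psi_1$ has a compact neighborhood $\mathcal U$, relative to the parameter set, with
$$\mathrm E\inf_{\psi\in\mathcal U}\rho_{[1,L]}(\psi,\psi_0)\ge4m+1.$$
Apply (8) to consecutive intervals of length $L$ and average over the $L$ possible offsets:
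$$\rho(\Sigma_\theta,\Sigma_{\theta_0})\ge\frac1L\sum_{t=0}^{T-L}(\rho_{[t+1,t+L]}-4m).$$
The summands are bounded. By the ergodic theorem, almost surely the right side eventually exceeds $T/(2L)$ for all $\psi\in\mathcal U$. The interiors of countably many such neighborhoods cover $\{\bar\rho>0\}$, which proves (a).

*Proof of (b).* Since $\bar\rho\le n$, we may assume $k\le T$. Put $L=\lfloor T/k\rfloor\ge T/(2k)$. I first show that
$$L\bar\rho>18(m+n)\quad\Longrightarrow\quad\Pr\{\rho_{[1,L]}>4m+1\}\ge\tfrac12.\tag{10}$$

By Lemma 2, $\rho_{[1,t]}$ is nondecreasing in $t$, with increments at most $2n$. Let $\sigma$ be the first $t\le L$ at which it exceeds $4m+1$, or $L$ if there is none. Then $\rho_{[1,\sigma]}\le4m+2n+1$.

Restarting this rule cuts the time axis into intervals with i.i.d. lengths. Equation (9) and the elementary renewal theorem give $\bar\rho\le(8m+2n+1)/\mathrm E\sigma$. If the probability in (10) were less than $1/2$, then $\mathrm E\sigma\ge L/2$, and so $L\bar\rho\le18(m+n)$. This proves (10).

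Next take $k$ disjoint blocks of length $L$. For fixed block designs, I count the patterns of the events $\{\rho_{I_j}>4m+1\}$ as $\psi$ varies. Replacing $S^+$ by $(S+\eta I)^{-1}$ in (2) gives a rational function that increases to $\rho$ as $\eta\downarrow0$. For each $\psi$, a sufficiently small $\eta$ therefore gives the same pattern. After clearing denominators, the pattern is determined by the signs of $k$ polynomials in $(\psi,\eta)$ of degree at most $10nT^2$. By Warren's theorem there are at most $\mathcal S=(80e\,nT^3)^{d+1}$ patterns.

The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) now says that, except with probability $8\mathcal Se^{-k/512}$, all these events have block frequencies within $1/4$ of their probabilities. For large $C_1$ the exceptional probability is at most $e^{-s}$.

If $\bar\rho>36(m+n)k/T$, then (10) applies, and at least $k/4$ blocks have $\rho_{I_j}>4m+1$. Applying (8) to those blocks gives $\rho(\Sigma_\theta,\Sigma_{\theta_0})\ge k/4$. ∎

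Theorem 1 with $s=2\log T$ and the Borel–Cantelli lemma give $\rho(\Sigma_{\hat\theta},\Sigma_{\theta_0})=O(\log T)$ almost surely. Lemma 3(a) then proves Theorem 2(a). For Theorem 2(b), combine (4) with Lemma 3(b), taking $k=\lceil(C_1+5C_0)(d\log(2nT)+s)\rceil$. ∎

### 4.4 Special case: time-constant parameters

For time-constant parameters, define
$$F_\theta(\omega)=Z(I-e^{-i\omega}B)^{-1}Q(I-e^{i\omega}B^\top)^{-1}Z^\top+R.$$
This is the spectral density when $B$ is stable. For any $B$ it exists at all but finitely many frequencies, and I keep the name.

**Lemma 4.** *If an interval $I$ of length $L$ is fully observed, then*
$$\rho_I^\circ\le\frac{L}{2\pi}\int_0^{2\pi}\rho(F_\theta(\omega),F_{\theta'}(\omega))\,d\omega\le\rho_I^\circ+4m.$$

*Proof.* The means play no role, so set them to zero. Put $\omega_j=(\varphi+2\pi j)/L$ for $0\le j<L$, and expand $w_t=L^{-1/2}\sum_j\hat w_je^{i\omega_jt}$. Expand $v_t$ likewise. For all but finitely many $\varphi\in[0,2\pi)$,
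$$x_t=L^{-1/2}\sum_j(I-e^{-i\omega_j}B)^{-1}\hat w_je^{i\omega_jt}$$
is a complex solution of the state equation. In this Fourier basis, the resulting observations have a block-diagonal covariance with blocks $F_\theta(\omega_j)$.

Any two solutions with the same errors differ by a term $B^tx$, which the contrasts remove. So this covariance agrees with $\Gamma_I$ on the complexified contrasts, and the same is true for $\theta'$. Lemma 2 gives
$$\rho_I^\circ\le\sum_j\rho(F_\theta(\omega_j),F_{\theta'}(\omega_j))\le\rho_I^\circ+4m.$$
Now average over $\varphi$. ∎

The proof adapts the familiar comparison of Toeplitz and circulant matrices through low-rank changes (Tyrtyshnikov, 1996).

With no missing values, $\bar\rho$ is thus the average of $\rho(F_\theta,F_{\theta'})$ over frequencies. With missing values, different spectral densities are distinguishable whenever fully observed runs of every length have positive probability.

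## 5 Maximum likelihood with a misspecified prior

I now consider the ordinary likelihood of a time-constant model, as computed by the Kalman filter from the prior $\mathrm{MVN}(\xi,\Lambda)$.

Let $\mathcal E_\theta$ be the invariant subspace of $B$ belonging to the eigenvalues of modulus greater than 1. The *explosive modes* of $\theta$ form the space of sequences
$$\mathcal V_\theta=\{(ZB^tx)_{t\in\mathbb Z}:x\in\mathcal E_\theta\}.$$
Let $P_0$ be the spectral projection of $B_0$ onto $\mathcal E_{\theta_0}$. Negative powers below are taken on the explosive subspace. The limit $\zeta=\lim B_0^{-t}P_0x_t$ exists almost surely, and
$$P_0x_t=B_0^t\zeta-\sum_{j\ge1}B_0^{-j}P_0(u_0+w_{t+j}).\tag{11}$$

I say that the trajectory *excites all explosive modes* if the time shifts of $(Z_0B_0^t\zeta)_t$ span $\mathcal V_{\theta_0}$. This is automatic when there are no explosive eigenvalues. It holds almost surely when each explosive eigenvalue has one Jordan block and $x_0$ has a density and is independent of the errors. In that case $\zeta$ has a density, and almost every vector of $\mathcal E_{\theta_0}$ is cyclic. This is the counterpart of the regularity condition for observed autoregressions cited in Section 1.

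**Theorem 3.** *Assume the following.*

1. *The parameters are time-constant, $\Theta$ is compact, and $\Lambda\succ0$ and $ZQZ^\top+R\succ0$ throughout $\Theta$.*
2. *The data follow the state and observation equations at some $\theta_0\in\Theta$. The initial state is an arbitrary random vector, which need not follow any prior in the model.*
3. *Each entry is observed with probability $p\in(0,1]$, independently of everything else.*

*Let $\hat\theta_T\in\Theta$ have likelihood at least that of $\theta_0$, as the maximum-likelihood estimate does. Almost surely on the event that the trajectory excites all explosive modes:*

*(a) $\bar\rho(\hat\psi_T,\psi_0)=O(\log T/T)$;*

*(b) every limit point $\theta_*$ of $\hat\theta_T$ has $F_{\theta_*}=F_{\theta_0}$;*

*(c) every limit point with $(Z_*,B_*)$ observable has $\mathcal V_{\theta_*}=\mathcal V_{\theta_0}$.*

The main step is to show that a model which fits one trajectory cannot have much less variance than the true model in any direction.

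### 5.1 Solutions of polynomial size

**Lemma 5.** *Let $A$ be a real $m\times m$ matrix with $\|A\|\le K$. For any real $b_1,\dots,b_T$, the recursion $x_t=Ax_{t-1}+b_t$ has a real solution $x_0,\dots,x_T$ with $\max|x_t|\le C(K,m)T^m\max|b_t|$.*

*Proof.* Put $A$ in complex Schur form and solve one coordinate at a time, starting with the last. Run the scalar recursion forward from zero if its eigenvalue has modulus at most 1, and backward from zero otherwise. In either case the solution is at most $T$ times the largest forcing term. After $m$ coordinates, transform back and take real parts. ∎

### 5.2 Proof of Theorem 3

Below, $C$ denotes nonrandom constants depending only on the model, $\Theta$ and $p$. A quantity is *moderate* if its norm is at most $T^C$. Statements about the data hold almost surely for all large $T$. A random factor that does not depend on $T$ can thus be absorbed into one more power of $T$. I condition on the pattern of missing values.

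Write $w_t=Ge_t$ and $v_t=He_t$, where now $G=[Q^{1/2}\ \ 0]$ and $H=[0\ \ R^{1/2}]$. An *output* of $\theta$ is a series generated by (1), with $u=a=0$, from an *input* $(x_0,e_1,\dots,e_T)$.

For a vector $h$ indexed by some of the entries, let $|h|_\theta^2$ be the minimum of $x_0^\top\Lambda^{-1}x_0+\sum|e_t|^2$ over inputs whose output agrees with $h$. This equals $h^\top\Sigma^{-1}h$, where $\Sigma$ is the covariance of those entries under $\theta$. Call $h$ *cheap for $\theta$* if $|h|_\theta\le T^C$. Call $\theta$ a *competitor* if its likelihood is at least that of $\theta_0$.

**Step 1: moderate series are cheap, and so is $\mu_\theta$.** Put $M=ZG+H$, so that $MM^\top=ZQZ^\top+R$. To produce a series $h$, choose $e_t=M^+(h_t-ZBx_{t-1})$. The state equation becomes
$$x_t=(B-GM^+ZB)x_{t-1}+GM^+h_t.$$
Lemma 5 gives $|h|_\theta\le T^C|h|$. In particular, $\Sigma_\theta\succeq T^{-C}I$.

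Lemma 5 also gives a moderate solution of $\tilde x_t=B\tilde x_{t-1}+u$. The mean at time $t$ is $(Z\tilde x_t+a)+ZB^t(\xi-\tilde x_0)$, and both terms are cheap.

**Step 2: the observed data are cheap for every competitor.** Draw $x_0'\sim\mathrm{MVN}(\xi_0,\Lambda_0)$ independently of everything else. Let $y'$ be generated from $x_0'$ with the same errors as $y$. Let $z$ and $z'$ be the standardized innovations of $y$ and $y'$ under $\theta_0$.

The entries of $z'$ are independent standard normals, and
$$|z-z'|=|y-y'|_{\theta_0}\le C|x_0-x_0'|.\tag{12}$$
Thus $\max|z_i|\le C\sqrt{\log T}$ and $|z|\le T$. For a competitor,
$$|y-\mu_\theta|_\theta^2\le|z|^2+\log\det\Sigma_0-\log\det\Sigma_\theta\le T^C,$$
because $\|\Sigma_0\|\le C^T$ and $\Sigma_\theta\succeq T^{-C}I$. By Step 1, $y$ is cheap.

**Step 3: the complete series is cheap.** Let $\bar y$ be the true series including its missing entries. Let $\check y$ be an output of the competitor, from a moderate input, that agrees with the observed entries.

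By the Borel–Cantelli lemma, every stretch of $C\log T$ times in $[1,T]$ contains $2m$ consecutive fully observed times. The difference $\check y-\bar y$ vanishes on these runs, and its first $2m$ values are moderate.

Apply the product of the characteristic polynomials of $B$ and $B_0$ in the forward shift. By the Cayley–Hamilton theorem, $\check y-\bar y$ satisfies a monic recursion of order $2m$, with bounded coefficients and moderate forcing. Over $C\log T$ steps such a recursion amplifies by at most $T^C$. So $\check y-\bar y$ is moderate throughout, and Step 1 shows that $\bar y$ is cheap.

**Step 4: competitors dominate the true covariance.** Put $T'=T-m$. For $0\le j<m$, the shifted series $(\bar y_{t+j})_{t\le T'}$ is cheap, since one can start the competitor from its state at time $j$.

By (11), $\bar y_t-Z_0B_0^t\zeta$ is moderate. Hence the first $m$ shifts of $(Z_0B_0^t\zeta)_t$ are cheap. By the excitation assumption and Cayley–Hamilton, they span $\mathcal V_{\theta_0}$, with coefficients that do not depend on $T$. The non-explosive part of $B_0^t$ is moderate. Therefore $(Z_0B_0^tx)_{t\le T'}$ is cheap for every unit vector $x$.

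By Lemma 5, any output of $\theta_0$ from a unit input is a moderate series plus $Z_0B_0^tx$ with $x$ moderate. It is therefore cheap for the competitor. From here on, let $\mu$ and $\Sigma$ refer to the observations up to time $T'$. We have shown that
$$\Sigma_0\preceq T^C\Sigma_\theta,\qquad|\mu_\theta-\mu_0|_\theta\le T^C,\tag{13}$$
where the second inequality follows from the first and Step 1. Let $\Theta_T$ be the set of $\theta$ satisfying (13). It depends only on the pattern of missing values.

**Step 5: a uniform bound on the likelihood ratio.** This step is the standard square-root likelihood argument; compare Wong and Shen (1995). Let $p_\theta$ be the density of the observations up to $T'$, and truncate $z,z'$ accordingly. The Bhattacharyya distance is
$$\mathrm{Bh}(\theta)=-\log\int\sqrt{p_\theta p_0}=\tfrac14\delta^\top S^{-1}\delta-\tfrac14\sum_i\log(1-\nu_i^2).\tag{14}$$

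Let $L_0$ be the Cholesky factor of $\Sigma_0$. Put
$$K=\tfrac12(I+L_0^\top\Sigma_\theta^{-1}L_0),\qquad \beta=\tfrac12L_0^\top\Sigma_\theta^{-1}\delta.$$
Normalizing the Gaussian function $\sqrt{p_\theta p_0}$ gives
$$W_\theta(z):=\tfrac12\log\frac{p_\theta}{p_0}+\mathrm{Bh}(\theta)=\tfrac12\log\det K-\tfrac12z^\top(K-I)z+\beta^\top z-\tfrac12\beta^\top K^{-1}\beta,$$
and $\mathrm E\,e^{W_\theta(z')}=1$.

On $\Theta_T$, the pair $(K,\beta)$ is moderate and $K\succeq I/2$. So $W$ is $T^C$-Lipschitz in $(K,\beta,z)$ for $|z|\le2T$. The pair is also rational in $\theta$, of degree at most $CT^2$. Lemma 1 gives a net of $T^C$ points that approximates $W$ to within 1. By Markov's inequality, for every $\lambda$,
$$\Pr\{\sup_{\Theta_T}W_\theta(z')>\lambda,\ |z'|\le2T\}\le T^Ce^{-\lambda}.$$

It remains to pass from $z'$ to $z$. Condition on $x_0$ and the errors, and suppose $|x_0|\le\sqrt{\log T}$ and $|z|\le T$. For any fixed $C'$, the draw $x_0'$ lands within $T^{-C'}$ of $x_0$ with probability at least $T^{-C}$. For large $C'$, (12) then shows that $|z'|\le2T$ and that the two suprema differ by at most 1. Hence
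$$\Pr\{\sup_{\Theta_T}W_\theta(z)>\lambda+1,\ |z|\le T,\ |x_0|\le\sqrt{\log T}\}\le T^Ce^{-\lambda}.$$
Take $\lambda$ to be a large multiple of $\log T$. The Borel–Cantelli lemma gives $\sup_{\Theta_T}W_\theta(z)\le C\log T$.

**Step 6: proof of (a) and (b).** At most $mn$ values are observed after time $T'$. Their conditional density under any $\theta$ is at most $T^C$, by Step 1.

Under $\theta_0$, the Cayley–Hamilton recursion predicts these values from a fully observed run within the preceding $C\log T$ times. So their conditional variances are at most $T^C$. Their standardized innovations are at most $C\sqrt{\log T}$, so their conditional density is at least $T^{-C}$.

Every competitor therefore has $\log(p_\theta/p_0)\ge-C\log T$, and Step 5 gives $\mathrm{Bh}(\theta)\le C\log T$. By (14),
$$\rho(\Sigma_\theta,\Sigma_0)\le C\log T,\qquad T^{-C}\Sigma_0\preceq\Sigma_\theta\preceq T^C\Sigma_0.\tag{15}$$
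Lemma 3(b), with $s=2\log T$ and $k$ a large multiple of $\log T$, proves (a) by Borel–Cantelli. Lemma 3(a) and Lemma 4 prove (b).

**Step 7: proof of (c).** Work along a subsequence with $\hat\theta_T\to\theta_*$. Choose $1<\gamma_1<\gamma_2$ smaller than the modulus of every explosive eigenvalue of $B_0$ and $B_*$. For $B$ equal to $B_0$ or $\hat B_T$, let $P$ be the spectral projection for the eigenvalues outside radius $\gamma_1$. Cauchy's integral formula shows that these projections converge and that, for large $T$,
$$\|B^t(I-P)\|\le K_*\gamma_1^t,\qquad\|B^{-t}P\|\le K_*\gamma_2^{-t},$$
with $K_*$ independent of $t$ and $T$.

Label $\hat\theta_T$ and $\theta_0$ as models 1 and 2, in either order. Let $\tau\in[T/2,T']$ end a fully observed run of length $2m$. Fix $x$ in the limiting explosive subspace of model 1.

Start model 1 at $B_1^{-\tau}P_1x$ with no errors. This input has size $O(\gamma_2^{-\tau})$. By (15), the observed output up to time $\tau$ is also produced by model 2 from an input of size $O(T^C\gamma_2^{-\tau})$.

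In model 2, the part of the state removed by $P_2$ is then $O(T^C(\gamma_1/\gamma_2)^\tau)=o(1)$. Let $x'$ be the remaining part at time $\tau$. On the final run,
$$Z_1B_1^{-j}P_1x=Z_2B_2^{-j}x'+o(1),\qquad0\le j<2m.$$

If model 2 is $\hat\theta_T$, observability of $\theta_*$ keeps $x'$ bounded. If model 2 is $\theta_0$, the vectors $(Z_2B_2^{-j}x')_j$ lie in a fixed closed subspace. In both cases we can pass to the limit. Each explosive mode of one limiting model then agrees with a mode of the other at $2m$ consecutive times. Their difference satisfies an invertible recursion of order at most $2m$, so it vanishes. Hence $\mathcal V_{\theta_*}=\mathcal V_{\theta_0}$. ∎

## 6 Examples showing the limits of the results

### 6.1 The logarithm is needed

Let $m=n=d$ be even, $T\ge16$, $Q=0$, $Z=R=I$ and $u=a=0$. Let $B$ be block diagonal, with each $2\times2$ block representing multiplication by an unknown complex number $\lambda_i$. Give each block the known initial state $(\alpha,0)$, where $T\alpha^2=\frac14\log T$.

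Draw the $\lambda_i$ independently and uniformly from the $T$-th roots of unity. For one block, the $T$ possible means are orthogonal. Their squared distances are $2T\alpha^2$ and their Kullback–Leibler divergences are $T\alpha^2$.

By Fano's inequality, the possible mean nearest to any estimate is the wrong one with probability at least $1-(T\alpha^2+\log2)/\log T\ge1/2$. When it is wrong, the squared error is at least $T\alpha^2/2$. Here $\mathcal L=|\delta|^2/2$, so every estimator has
$$\mathrm E\,\mathcal L\ge\frac{d\log T}{64}$$
at some $\theta_0$. For $T\ge d$, this matches (4) up to a constant.

### 6.2 The cap on variance ratios is needed

Take $T=1$, $n=2$ and $Z=0$. Let $\Theta$ consist of the two families
$$\mathrm{MVN}\big((c,0),\mathrm{diag}(\varepsilon^2,1)\big)\quad\text{and}\quad\mathrm{MVN}\big((0,c),\mathrm{diag}(1,\varepsilon^2)\big),\qquad c\in\mathbb R,$$
with $0<\varepsilon<1$. Averaging either family over $c\sim \mathrm N(0,1-\varepsilon^2)$ gives $\mathrm{MVN}(0,I)$.

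So under some $\theta_0$, any estimator with values in $\Theta$ picks the wrong family with probability at least $1/2$. The variance ratios are then $\varepsilon^2$ and $\varepsilon^{-2}$. Since $\varepsilon$ is arbitrary, Theorem 1 cannot hold for a loss that diverges as a variance ratio tends to zero or to infinity.

### 6.3 Maximum likelihood with an estimated initial state

Take the moving average $y_t=w_t+cw_{t-1}$ with unit error variance and $c\in[-3,3]$. This is a MARSS model with state $(w_t,w_{t-1})$, $Z=(1\ \ c)$ and $R=0$. Its spectral density $1+c^2+2c\cos\omega$ determines $c$. The midpoint estimate is therefore consistent by Theorem 2. Maximum likelihood with a positive-definite prior is consistent by Theorem 3.

Now treat the initial state as a free parameter. Maximum likelihood then minimizes $\sum_{t=1}^Tw_t^2$ over $c$ and $w_0$.

- For $c=3$, set $w_T=0$ and solve backward using $w_{t-1}=(y_t-w_t)/3$. The sum is at most $\frac14\sum_{t=1}^Ty_t^2$.
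- For $|c|\le\frac12$, the triangle inequality shows that the sum is at least $\frac49\sum_{t=2}^Ty_t^2$.

Almost surely, $|\hat c|>\frac12$ for all large $T$, even when the data are white noise. The backward recursion is a familiar feature of non-invertible moving averages. Here it shows that removing the prior can cause inconsistency in a stable, identifiable model.

## 7 Summary of requirements

- **Theorem 1** needs a correctly specified Gaussian model and a design that is fixed, or independent of the errors and initial state.
- **Theorem 2** adds a stationary design. Part (a) needs ergodicity and compactness in $\psi$, and part (b) needs an i.i.d. design. Parameters that enter only $u$, $a$, $\xi$ or $\Lambda$ are controlled only through the loss in Theorem 1.
- **Theorem 3** needs time-constant parameters, compactness, $\Lambda\succ0$, $ZQZ^\top+R\succ0$, independent missingness and excitation of the explosive modes. It allows $Q$ and $R$ to be singular.

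## 8 Implementation comments

Each distribution on the path used in (3) is a MARSS model with $2m$ states, obtained by adding independent, suitably scaled runs of the two models. One comparison $U(\theta,\theta')$ is thus a derivative of a Kalman filter log-likelihood. Minimizing $J$ is a nonconvex minimax problem, however, and I do not have an efficient general algorithm for it. I have not optimized the constants.

Theorem 3 applies to the output of an EM algorithm whenever that output has likelihood at least that of $\theta_0$. EM need not reach such a point from an arbitrary start. The theorem is also a large-sample result, and it does not rule out a substantial effect of the prior in a short series.

## References

Bakshi, A., Liu, A., Moitra, A., and Yau, M. (2023). A new approach to learning linear dynamical systems. arXiv:2301.09519.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207:425–517.

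Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42:273–325.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Annals of Statistics*, 40:2697–2732.

Douc, R., Moulines, E., Olsson, J., and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Annals of Statistics*, 39:474–513.

Dunsmuir, W. and Robinson, P. M. (1981). Parametric estimators for stationary time series with missing observations. *Advances in Applied Probability*, 13:129–146.

Faradonbeh, M. K. S., Tewari, A., and Michailidis, G. (2018). Finite time identification in unstable linear systems. *Automatica*, 96:342–353.

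Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Hannan, E. J. and Deistler, M. (1988). *The Statistical Theory of Linear Systems*. Wiley.

Holmes, E. E. (2013). Derivation of an EM algorithm for constrained and unconstrained multivariate autoregressive state-space (MARSS) models. arXiv:1302.3919.

Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *Journal of Multivariate Analysis*, 13:1–23.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper, University of Oxford.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika*, 58:545–554.

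Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29:808–837.

Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. arXiv:1812.01251.

Tyrtyshnikov, E. E. (1996). A unifying approach to some old and new theorems on distribution and clustering. *Linear Algebra and its Applications*, 232:1–43.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23:339–362.

Yap, S. F. and Reinsel, G. C. (1995). Estimation and testing for unit roots in a partially nonstationary vector autoregressive moving average model. *Journal of the American Statistical Association*, 90:253–267.

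Ziemann, I. (2024). A short information-theoretic analysis of linear auto-regressive learning. arXiv:2409.06437.
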